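# GLOBAL CONVERGENCE OF THE RELAXED MODIFIED NEWTON METHOD FOR GENERIC POLYNOMIAL SYSTEMS WITH ONE SEQUENCE OF COMPLEX PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The three-step Newton-like method of Karaca and Yildirim is a composition of relaxed steps $x\mapsto x-\alpha[F'(x_0)]^{-1}F(x)$. We ask whether the parameters of such steps can be fixed once and for all so that $x_0$ need not be close to a solution. We prove that one sequence of complex parameters gives convergence, in every dimension and degree, on an open set of full measure of complex polynomial systems and initial points. A random sequence converges almost surely for every system that has regular zeros and is bounded away from zero at infinity, from every point where the method is defined. In complex Banach spaces, we also obtain a periodic method with convergence radius $2/(3L)$ under a center-Lipschitz condition with constant $L$. The global results are existence theorems, and we show that they force extremely small parameters.

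2020 *Mathematics Subject Classification:* 65J15, 65H10, 47J25, 49M15.
*Key words:* Newton-like method, relaxation, general convergence, polynomial systems, Runge's theorem.

## 1 Introduction

In our results all Banach spaces are complex, so Fréchet differentiable operators are holomorphic. We write $B_r(x)$ and $B_r[x]$ for the open and closed balls. For $N,d\ge1$, $\mathcal P_{N,d}$ is the space of polynomial maps $\mathbb C^N\to\mathbb C^N$ of degree at most $d$, with any fixed norm.

Consider the equation
$$F(x)=0,\tag{1}$$
where $F$ is a Fréchet differentiable operator from an open subset $C$ of a Banach space $X$ into a Banach space $Y$. Newton's method inverts a new derivative at each step. Freezing the derivative at the initial point and inserting relaxation parameters gives
$$x_{n+1}=x_n-\alpha_n[F'(x_0)]^{-1}F(x_n),\qquad n\ge0.\tag{2}$$
The choice $\alpha_n=1$ is the modified Newton method. In 2012, Sahu et al. [11] studied the parameters $\alpha,1,\alpha,1,\dots$. In 2017, Karaca and Yildirim [6] studied the three-step method
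$$(\alpha_n)=(\beta,\alpha,1,\beta,\alpha,1,\dots),\qquad \alpha,\beta\in(0,1).\tag{3}$$

The theorems of [6, 10, 11] are semi-local or local. The local theorem of [6] concerns a solution $x^*$ with $F'(x^*)$ invertible and $B_{1/L_2}(x^*)\subseteq C$. It assumes that, for $x\in C$,
$$\|[F'(x^*)]^{-1}(F'(x)-F'(x_0))\|\le L_1\|x-x_0\|,\tag{4}$$
$$\|[F'(x^*)]^{-1}(F'(x)-F'(x^*))\|\le L_2\|x-x^*\|,\tag{5}$$
and gives convergence when $\|x_0-x^*\|<2/(2L_2+3L_1)$. This radius does not involve $\alpha$ or $\beta$. We ask how much longer compositions can achieve:

*Is there one sequence $(\alpha_n)$, independent of the equation, for which (2) converges without any closeness assumption on $x_0$?*

The global theorems for Newton-type methods that we know of keep evaluating the derivative. Hirsch and Smale [5] follow the continuous Newton method. A method is called *generally convergent* if it succeeds on an open dense set of equations and initial points. McMullen [8] proved that, for polynomials of degree at least four, no iteration of one rational map depending rationally on the coefficients has this property. Shub and Smale [12] removed the obstruction by allowing complex conjugation. The closest result to ours is due to Sumi [14]: for a polynomial in one variable, the iteration $x_{n+1}=x_n-\alpha_nF(x_n)/F'(x_n)$ with suitable random complex $\alpha_n$ converges almost surely from every noncritical point.

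Our purpose is to answer the question affirmatively for generic polynomial systems (Theorem 6). We also obtain Sumi's almost sure convergence for nondegenerate systems in every dimension, with the derivative never updated (Theorem 5). The same technique gives a local theorem in complex Banach spaces (Theorem 3). We make no claim of efficiency, and Theorem 7 shows that part of the inefficiency is unavoidable.

Several ingredients have precedents. Complex parameters and polynomial approximation are classical for linear equations [9]. Compositions with complex steps are used to cancel error terms of integrators [2, 4]. Steering a family of systems by one input, through commutators and polynomial approximation, is the subject of ensemble control [7]. Shugart and Altschuler [13] use steps of opposite signs to move in a direction that involves the Jacobian. Theorem 1 below produces the direction given by an arbitrary polynomial in the Jacobian.

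Let $g$ be a holomorphic map from an open subset of $X$ to $X$. For (2) we take $g=[F'(x_0)]^{-1}F$. Put $S_a(x)=x-ag(x)$. For a *word* $w=(a_1,\dots,a_m)\in\mathbb C^m$, put
$$S_w=S_{a_m}\circ\cdots\circ S_{a_1},\qquad |w|=|a_1|+\dots+|a_m|.$$
The *$w$-orbit* of $y$ consists of $y,S_{a_1}(y),\dots,S_w(y)$. We write $(w,w')$ for the concatenation of two words, and $R_\theta=\{re^{i\theta}:r\ge0\}$.

**Definition 1.** *Let $M\ge1$ and $\theta\in\mathbb R$.*

(i) *$g$ is $M$-bounded at $x$ if it is holomorphic on $B_{1/M}(x)$ and $\|g\|\le M$ there.*

(ii) *$g$ is $(M,\theta)$-regular at $x$ if, in addition, $zI-g'(x)$ has an inverse of norm at most $M$ for every $z\in R_\theta$.*

(iii) *$F\in\mathcal P_{N,d}$ is nondegenerate if $\liminf_{\|x\|\to\infty}\|F(x)\|>0$ and $F'$ is invertible at every zero of $F$.*

Properties (i) and (ii) persist when $M$ is increased. Next, let $Z=\{\zeta:|\zeta|=1,\ \operatorname{Re}\zeta\ge0\}$. For $\zeta\in Z$ and $t\ge0$, put
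$$s_\zeta(t)=\frac1{1+\zeta t},\qquad c_\zeta(t)=\zeta s_\zeta(t).$$
Then $|c_\zeta|=|s_\zeta|\le\min\{1,1/t\}$ and $|c_\zeta'|\le1$.

**Definition 2.** *The Newton arc of $(g,y,\zeta)$ is the solution of*
$$x'(t)=-c_\zeta(t)[g'(x(t))]^{-1}g(x(t)),\qquad x(0)=y.$$
*Equivalently, it is a continuous curve from $y$ along which $g'$ is invertible and*
$$g(x(t))=s_\zeta(t)g(y).\tag{6}$$
*Divide $[0,T]$ into equal closed intervals $I_1,\dots,I_\nu$. A plan is a point $\omega=(\zeta,\theta_1,\dots,\theta_\nu)\in Z\times\mathbb R^\nu$. The pair $(g,y)$ is $M$-admissible for $\omega$ if its Newton arc exists on $[0,T]$ and $g$ is $(M,\theta_l)$-regular at $x(t)$ whenever $t\in I_l$.*

The proofs use four lemmas.

**Lemma 1.** *Let $g$ be $M$-bounded at $x$.*

(a) *$\|g'(x)\|\le M^2$. On $B_{1/(2M)}(x)$ we have $\|g'\|\le2M^2$ and $\|g''\|\le16M^3$.*

(b) *If $y\in B_{1/(2M)}(x)$ and $|w|<1/(2M^2)$, the $w$-orbit of $y$ is defined and lies in $B_{M|w|}[y]$. The map $(w,y)\mapsto S_w(y)$ is holomorphic. For $|w|\le1/(4M^2)$ and $y\in B_{3/(8M)}(x)$, it is Lipschitz with a constant depending only on $M$.*

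(c) *Put $\rho=1/(32M^4)$ and $\Lambda=65M^6$. If $g$ is $(M,\theta)$-regular at $x$, it is $(2M,\theta)$-regular at each point of $B_\rho(x)$. On this ball, $V=[g']^{-1}g$ satisfies $\|V\|\le\Lambda$ and $\|V'\|\le\Lambda$.*

*Proof.* Part (a) consists of Cauchy estimates. In (b), a step with parameter $a$ moves a point of $B_{1/M}(x)$ by at most $M|a|$, and the Lipschitz bound is again a Cauchy estimate. In (c), $\|g'(y)-g'(x)\|\le1/(2M)$, so the Neumann series gives the regularity. Then $\|V\|\le2M^2$ and $V'=I-[g']^{-1}g''V$. □

**Lemma 2.** *For $M\ge1$ and $\eta>0$ there is a polynomial $p_0$ such that the polynomials $p_\theta(z)=e^{-i\theta}p_0(e^{-i\theta}z)$ satisfy*
$$\|p_\theta(g'(x))-[g'(x)]^{-1}\|\le\eta$$
*whenever $g$ is $(M,\theta)$-regular at $x$.*

*Proof.* Put $J=e^{-i\theta}g'(x)$ and
$$\Delta=\{z:|z|\le M^2+1,\ \operatorname{dist}(z,R_0)\ge1/(2M)\}.$$
By the Neumann series, the spectrum of $J$ lies in the interior of $\Delta$, and $\|(zI-J)^{-1}\|\le2M$ on $\partial\Delta$. The complement of $\Delta$ is connected and contains $0$. By Runge's theorem, $1/z$ is a uniform limit of polynomials on $\Delta$. The claim follows from
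$$p_0(J)-J^{-1}=\frac1{2\pi i}\int_{\partial\Delta}\Big(p_0(z)-\frac1z\Big)(zI-J)^{-1}dz.\qquad\square$$

**Lemma 3.** (a) [3] *A regular function on a smooth affine complex curve, nonconstant on each component, is a covering map over the complement of a finite subset of $\mathbb C$.*

(b) [1] *Projections of semialgebraic sets are semialgebraic. If $E\subseteq\mathbb R^k\times\mathbb R$ is semialgebraic, there is $D$ such that each section $\{t:(a,t)\in E\}$ is a union of at most $D$ points and intervals.*

Part (a) is the branched covering theorem, applied to the compactified components of the curve.

**Lemma 4.** *Let $Q$ be a compact metric space and $\Omega$ a metric space with a Borel probability measure. Let $U_1\subseteq U_2\subseteq\cdots$ be open in $Q\times\Omega$. If the section of $\bigcup_kU_k$ over each point of $Q$ has probability greater than $c$, the same is true of some $U_k$.*

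*Proof.* By Fatou's lemma, the probability of the section of $U_k$ is lower semicontinuous on $Q$. The sets where it exceeds $c$ form an increasing open cover of $Q$. □

## 2 Main results

We first construct words that imitate a polynomial in the current derivative. Define
$$u_1=(1),\qquad u_{k+1}=(u_k,\ e^{i\pi/k}u_k).$$
Thus $u_2=(1,-1)$ and $u_3=(1,-1,i,-i)$. Fix an integer $q\ge1$ and write $u_{2q+1}=(1,v)$. For a polynomial $p$ of degree less than $q$ and $\sigma>0$, put
$$z_l=\sigma e^{2\pi il/q},\qquad h_l=\frac{\sigma^{2q}}q\,p(1/z_l),\qquad l=1,\dots,q,$$
$$w(p,\sigma)=(z_1+h_1,\ z_1v,\ \dots,\ z_q+h_q,\ z_qv).$$
This word has length $q4^q$ and depends continuously on $p$.

**Theorem 1.** *For $q,b,M\ge1$ there are $K,\sigma_0>0$, independent of $X$ and $g$, with the following property. Let $p$ have degree less than $q$ and coefficients of modulus at most $b$. Let $0<\sigma\le\sigma_0$ and $|w-w(p,\sigma)|\le\sigma^{2q+1}$. Then $|w|\le K\sigma$, and whenever $g$ is $M$-bounded at $x$,*
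$$\big\|S_w(x)-x+\sigma^{2q}p(g'(x))g(x)\big\|\le K\sigma^{2q+1}.\tag{7}$$

*Proof.* All implied constants depend only on $q,b,M$, and $\sigma$ is small in terms of these numbers. We have $h_l=O(\sigma^{q+1})$ and $|w|=O(\sigma)$. By Lemma 1(b), it suffices to treat $w=w(p,\sigma)$.

Put $H_k(z,y)=S_{zu_k}(y)$ for $y\in B_{1/(2M)}(x)$. We claim that $H_k(z,y)-y$ vanishes to order at least $k$ at $z=0$. This is clear for $k=1$. If it holds for $k$, then $H_k(z,y)=y+z^kG(z,y)$, where $G$ is jointly continuous by Cauchy's formula. Hence
$$H_{k+1}(z,y)=H_k\big(e^{i\pi/k}z,H_k(z,y)\big)=y+z^k\Big[G(z,y)-G\big(e^{i\pi/k}z,H_k(z,y)\big)\Big].$$
The bracket tends to $0$ as $z\to0$. Since $H_{k+1}$ is holomorphic in $z$, the claim follows. Lemma 1(b) and the Schwarz lemma make it uniform:
$$H_{2q+1}(z,y)=y+O(|z|^{2q+1}).\tag{8}$$

Now let $y\in B_{1/(4M)}(x)$ and $(z,h)=(z_l,h_l)$. Put
$$\hat y=y-h(I-zg'(y))^{-1}g(y).$$
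Taylor's formula gives
$$S_z(\hat y)=S_z(y)+(I-zg'(y))(\hat y-y)+O(|h|^2)=S_{z+h}(y)+O(|h|^2).$$
Apply $S_{zv}$ to both sides. It is Lipschitz by Lemma 1(b), and $S_{zv}(S_z(\hat y))=H_{2q+1}(z,\hat y)$. So (8) yields
$$S_{(z+h,\,zv)}(y)=y-h(I-zg'(y))^{-1}g(y)+O(\sigma^{2q+1}).\tag{9}$$

Use (9) successively for $l=1,\dots,q$, starting at $x$. At each use $y=x+O(\sigma^{q+1})$, so replacing $y$ by $x$ in the term containing $h$ costs $O(\sigma^{2q+2})$. With $J=g'(x)$, we obtain
$$S_w(x)=x-\sum_{l=1}^qh_l(I-z_lJ)^{-1}g(x)+O(\sigma^{2q+1}).$$
The mean $\frac1q\sum_lz_l^k$ equals $\sigma^k$ if $q$ divides the integer $k$, and $0$ otherwise. Expanding the inverses in Neumann series therefore gives
$$\sum_{l=1}^qh_l(I-z_lJ)^{-1}=\sigma^{2q}p(J)(I-\sigma^qJ^q)^{-1}=\sigma^{2q}p(J)+O(\sigma^{2q+1}).$$
This proves (7). □

The next theorem says that one word follows all Newton arcs admissible for a given plan.

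**Theorem 2.** *Let $T,\varepsilon>0$ and $\nu,M\ge1$. There are $m\ge1$, $\delta>0$ and a continuous map $\omega\mapsto w(\omega)$ from $Z\times\mathbb R^\nu$ to $\mathbb C^m$ such that, whenever $|w-w(\omega)|\le\delta$, the following hold.*

(i) *The entries of $w$ have modulus less than $\varepsilon$.*

(ii) *If $(g,y)$ is $M$-admissible for $\omega$, in any complex Banach space, the $w$-orbit of $y$ is defined and stays within distance $\varepsilon$ of the Newton arc. Moreover,*
$$\|S_w(y)-x(T)\|<\varepsilon,\qquad\|g(S_w(y))\|<\frac{\|g(y)\|}T+\varepsilon.\tag{10}$$

*Proof.* Take $\rho,\Lambda$ from Lemma 1(c), and put $\varepsilon'=\min\{\rho,\varepsilon/(2M^2)\}$. Choose $\eta>0$ with $2M\eta Te^{\Lambda T}<\varepsilon'/2$, and apply Lemma 2 with $2M$ and $\eta$. The polynomials $c_\zeta(t)p_\theta$ all have degree less than some $q$ and coefficients bounded by some $b$. Take $K,\sigma_0$ from Theorem 1 for $q,b,2M$.

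Define $\tau$ and $\sigma$ by $\tau=\sigma^{2q}=T/n$, where the integer $n$ is so large that $\sigma\le\sigma_0$ and
$$Te^{\Lambda T}\mu+2MK\sigma<\varepsilon',\qquad\text{where }\mu=2M\eta+K\sigma+2\Lambda^2\tau.\tag{11}$$
For $k=0,\dots,n-1$, fix $l(k)$ with $k\tau\in I_{l(k)}$. Let $w(\omega)$ be the concatenation of the words
$$w\big(c_\zeta(k\tau)p_{\theta_{l(k)}},\sigma\big),\qquad k=0,\dots,n-1,$$
and let $\delta=\sigma^{2q+1}$. The entries of $w$ have modulus at most $K\sigma$, which proves (i).

Let $y_k$ be the point reached after the first $k$ of the corresponding subwords of $w$, and put $d_k=\|y_k-x(k\tau)\|$. If $d_k<\rho$, then $g$ is $(2M,\theta_{l(k)})$-regular at $y_k$. Theorem 1 and Lemma 2 give
$$\|y_{k+1}-y_k+\tau c_\zeta(k\tau)V(y_k)\|\le\tau(2M\eta+K\sigma).$$
Along the arc, $\|x''\|\le\Lambda+\Lambda^2\le2\Lambda^2$. Consequently
$$d_{k+1}\le(1+\Lambda\tau)d_k+\tau\mu.$$
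Since $d_0=0$, induction and (11) show that $d_k\le k\tau e^{\Lambda k\tau}\mu<\varepsilon'$ for all $k\le n$.

By Lemma 1(b), the points between $y_k$ and $y_{k+1}$ lie within $2MK\sigma$ of $y_k$, hence within $\varepsilon'$ of the arc. Finally, $\|g(y_n)-g(x(T))\|\le2M^2d_n<\varepsilon$. Together with (6), this gives (10). □

Our first application is local. It does not use condition (4).

**Theorem 3.** *For each $\lambda\in(0,1)$ there is a periodic sequence $(\alpha_n)$ of complex numbers, of some period $m$, with the following property. Let $X,Y$ be complex Banach spaces and let $F:C\to Y$ be Fréchet differentiable. Let $x^*$ be a solution of (1) such that $F'(x^*)$ is invertible, $B_{1/L_2}(x^*)\subseteq C$ and (5) holds. If*
$$\|x_0-x^*\|\le\frac2{3L_2},$$
*then (2) is well defined and converges to $x^*$, and $\|x_{km}-x^*\|\le\lambda^k\|x_0-x^*\|$ for all $k\ge0$.*

*Proof.* Replace $F$ by $x\mapsto L_2[F'(x^*)]^{-1}F(x^*+x/L_2)$. We may then assume that $x^*=0$, $C=B_1(0)$ and $F(x)=x+f(x)$, where $f(0)=0$ and $\|f'(x)\|\le\|x\|$.

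Let $\|y\|\le2/3$ and $s\in[0,1]$. Integrating $f'$ along segments gives
$$\|sf(y)-f(sy)\|\le s\|f(y)-f(sy)\|+(1-s)\|f(sy)\|\le\tfrac29s(1-s)(1+2s).$$
In the same way, for $x$ in the ball $B_{5/6-2s/3}[sy]\subseteq B_{5/6}[0]$,
$$\|f(x)-f(sy)\|\le\tfrac12\big(\tfrac{25}{36}-\tfrac49s^2\big).$$
The sum of these two bounds is at most $\frac56-\frac23s$ exactly when $16s-8s^3\le\frac{35}4$. This holds because the maximum of the left side on $[0,1]$ is $\frac{32}3\sqrt{2/3}<8.71$. Thus $x\mapsto sF(y)-f(x)$ is a contraction of that ball into itself, and $F(x)=sF(y)$ has a solution in $B_{5/6}[0]$.

On $B_{5/6}[0]$ the derivative $F'$ is invertible and $\|x-\tilde x\|\le6\|F(x)-F(\tilde x)\|$. So the solution is unique and continuous in $s$. Hence the Newton arc of $(g,y,1)$ exists for all $t\ge0$, stays in $B_{5/6}[0]$, and satisfies $\|x(T)\|\le6/T$.

Put $A=F'(x_0)$, so that $\|A\|\le5/3$ and $\|A^{-1}\|\le3$. Then $\|g\|\le9/2$ on $B_1(0)$. For $r\ge0$ and $\|x\|\le5/6$,
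$$\|(rI+g'(x))^{-1}\|=\big\|\big((1+r)I+rf'(x_0)+f'(x)\big)^{-1}A\big\|\le6\cdot\tfrac53=10.$$
So $(g,y)$ is $10$-admissible for the plan $(1,\pi)$.

Take the word $w$ of Theorem 2 for this plan, with $T=18/\lambda$ and $\varepsilon=\lambda/3$. It depends only on $\lambda$, and $\|S_w(y)\|\le2\lambda/3$ for $\|y\|\le2/3$. Since $S_w(0)=0$, the Schwarz lemma gives $\|S_w(y)\|\le\lambda\|y\|$. Repeating $w$ proves the error estimate. The intermediate iterates also converge, because each $S_a$ is continuous and fixes $0$. □

**Remark 1.** *For $L_1=L_2=L$, the radius in [6] is $2/(5L)$. In complex spaces, Theorem 3 reaches the classical radius $2/(3L)$ of Newton's method [15] with a frozen derivative. The factor $\lambda$ refers to a whole period, whose length depends on $\lambda$.*

Far from a solution, the eigenvalues of $g'$ may wind around the origin, and then no fixed ray avoids them. We therefore redraw the ray at random at short intervals. The chance of success has a lower bound that does not depend on how far away the arc starts.

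**Theorem 4.** *For $N,d\ge1$ there is $c=c(N,d)>0$ with the following property. Let $Q$ be a compact set of pairs $(g,y)\in\mathcal P_{N,d}\times\mathbb C^N$ with $\det g'(y)\ne0$. Let $T>0$, and let $\Theta$ be a closed interval of length $|\Theta|\in(0,1]$. Then there are $\nu$ and $M$ such that each $(g,y)\in Q$ is $M$-admissible for a set of plans of uniform probability greater than $c$ in $Z\times\Theta^\nu$.*

*Proof. Step 1: existence of arcs.* Fix $(g,y)\in Q$. By the implicit function theorem,
$$\Gamma=\{(x,s):g(x)=sg(y),\ \det g'(x)\ne0\}$$
is a smooth affine curve on which $s$ is a local coordinate. By Lemma 3(a), $s:\Gamma\to\mathbb C$ is a covering over the complement of a finite set. The curves $s_\zeta((0,\infty))$ are pairwise disjoint, so all but finitely many of them miss this set. For such $\zeta$, lift $s_\zeta$ near $t=0$ from the point $(y,1)$, and continue the lift through the covering. Thus the Newton arc exists for all $t\ge0$.

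*Step 2: choice of $\nu$.* Let $U_k$ be the set of $(g,y,\zeta)\in Q\times Z$ whose arc exists on $[0,T]$ and satisfies $\|x(t)\|<k$ and $\|[g'(x(t))]^{-1}\|<k$ there. It is open, by continuous dependence for differential equations. By Step 1 and Lemma 4, we can fix $k$ such that every section of $U_k$ has probability greater than $1/2$.

For $(g,y,\zeta)\in U_k$, the matrices $J(t)=g'(x(t))$ lie in one compact set of invertible matrices and have a common Lipschitz constant in $t$. On this compact set the spectrum is uniformly continuous and bounded away from $0$. Hence there is $\nu$, common to all of $U_k$, such that for each $l$ the arguments of the eigenvalues of $J(t)$, $t\in I_l$, lie in $N$ arcs of length $|\Theta|/(2N)$. The closed set
$$A_l=\{\theta\in\Theta:R_\theta\text{ contains an eigenvalue of }J(t)\text{ for some }t\in I_l\}$$
therefore has relative measure $\chi_l\le1/2$ in $\Theta$.

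*Step 3: counting crossings.* Let $E(\theta)$ be the set of $t\ge0$ for which there are $x\in\mathbb C^N$ and $r>0$ with
$$(1+\zeta t)g(x)=g(y),\qquad\det g'(x)\ne0,\qquad\det(re^{i\theta}I-g'(x))=0.\tag{12}$$
This condition is semialgebraic in $(g,y,\zeta,e^{i\theta},t)$. By Lemma 3(b), $E(\theta)$ is a union of at most $D$ points and intervals, where $D$ depends only on $N$ and $d$.

Fix $(g,y,\zeta)\in U_k$. For fixed $t$, the points $x$ satisfying the first two conditions in (12) are isolated. So $t\in E(\theta)$ for at most countably many $\theta$. By Fubini's theorem, $E(\theta)$ has measure zero for almost every $\theta$, and then it has at most $D$ points. Each point lies in at most two intervals $I_l$, so almost every $\theta$ lies in at most $2D$ of the sets $A_l$. Thus $\sum_l\chi_l\le2D$.

Since $1-\chi\ge4^{-\chi}$ on $[0,1/2]$, the probability that $\theta_l\notin A_l$ for all $l$ is
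$$\prod_{l=1}^\nu(1-\chi_l)\ge16^{-D}.\tag{13}$$

*Step 4: choice of $M$.* If $\theta_l\notin A_l$ for all $l$, then
$$\max_l\ \sup\{\|(zI-J(t))^{-1}\|:t\in I_l,\ z\in R_{\theta_l}\}$$
is finite. Let $U'_M$ be the set of $(g,y,\omega)$ for which $(g,y,\zeta)\in U_k$ and this quantity is less than $M$. It is open, since the resolvents are uniformly small for large $|z|$ and the remaining $(t,z)$ range over a compact set. By Step 2 and (13), all sections of $\bigcup_MU'_M$ have probability greater than $c=16^{-D}/2$. Lemma 4 gives a single $M$ with this property. Finally, increase $M$ so that $\|g\|\le M$ on $B_{k+1}(0)$ for every $g$ occurring in $Q$. □

We now prove the global theorems.

**Theorem 5.** *There is a random sequence $(\alpha_n)$ of complex numbers, tending to $0$, with the following properties. Let $N,d\ge1$ and $F\in\mathcal P_{N,d}$, and let $x_0$ be any point at which $F'$ is invertible.*

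(i) *Almost surely, the sequence (2) satisfies $\liminf_n\|F(x_n)\|=0$.*

(ii) *If $F$ is nondegenerate, then almost surely the sequence (2) converges to a zero of $F$.*

*The law of $(\alpha_n)$ does not depend on $N$, $d$, $F$ or $x_0$.*

*Proof.* The sequence will be the concatenation of independent random words $W_1,W_2,\dots$. Each $W_j$ will have a fixed length, be bounded, and have a density. Given $(g,x_0)$, write
$$y_0=x_0,\qquad y_j=S_{W_j}(y_{j-1}).$$
Let $(N_j,d_j)$ run through all pairs of positive integers, each infinitely often. Define the compact sets
$$\mathcal K_j=\{(g,x_0)\in\mathcal P_{N_j,d_j}\times\mathbb C^{N_j}:\|g\|\le j,\ \|x_0\|\le j,\ |\det g'(x_0)|\ge1/j\}.$$

*Construction.* Suppose that the laws of $W_1,\dots,W_{j-1}$ have been defined. For $(g,x_0)\in\mathcal K_j$, the number $\det g'(y_{j-1})$ is a polynomial in the entries of these words. It is nonzero when all entries vanish, so it is nonzero almost surely. Also, $y_{j-1}$ is bounded uniformly on $\mathcal K_j$. Apply Lemma 4 to the sets $\{|\det g'(y_{j-1})|>1/k\}$. We obtain a compact set $Q_j$ of pairs $(g,y)$ with $\det g'(y)\ne0$ such that
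$$\mathbf P\big((g,y_{j-1})\in Q_j\big)>1-2^{-j}\quad\text{for all }(g,x_0)\in\mathcal K_j.\tag{14}$$

Choose $T_j\ge4$ with $\|g(y)\|/T_j\le2^{-j-1}$ on $Q_j$, and put
$$\Theta_j=[\pi-2/j,\ \pi-1/j].$$
Theorem 4 for $Q_j,T_j,\Theta_j$ gives $\nu_j$ and $M_j$, and we may assume $M_j\ge2^j$. Theorem 2 for $T_j,\nu_j,M_j$ and $\varepsilon=2^{-j-1}$ gives $w_j(\cdot)$ and $\delta_j$. Set
$$W_j=w_j(\omega_j)+\xi_j.$$
Here $\omega_j$ is uniform on $Z\times\Theta_j^{\nu_j}$ and $\xi_j$ is uniform on $\{|\xi|\le\delta_j\}$, independently of each other and of all earlier choices. By Theorem 2(i), $\alpha_n\to0$.

(i) Let $g=[F'(x_0)]^{-1}F$. There are infinitely many $j$ with $(N_j,d_j)=(N,d)$ and $(g,x_0)\in\mathcal K_j$. By (14) and the Borel–Cantelli lemma, almost surely $(g,y_{j-1})\in Q_j$ for all but finitely many of them. Whenever this happens, Theorem 4 and (10) give
$$\mathbf P\big(\|g(y_j)\|<2^{-j}\ \big|\ W_1,\dots,W_{j-1}\big)\ge c(N,d).$$
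Lévy's extension of the Borel–Cantelli lemma [16, §12.15] states that adapted events almost surely occur infinitely often on the set where the sum of their conditional probabilities diverges. Hence, almost surely,
$$\|g(y_j)\|<2^{-j}\quad\text{for infinitely many }j.\tag{15}$$

(ii) We show that a sufficiently late success is never undone. Let $x^*$ be a zero of $g$. By the inverse function theorem, $g$ maps a neighbourhood $U$ of $x^*$ onto a ball about $0$, with an inverse $\varphi$ that is Lipschitz with some constant $L$.

*Claim. There is $j_0$ such that the following holds for $j\ge j_0$ and every value of $W_j$. If*
$$y_{j-1}\in U\quad\text{and}\quad\|g(y_{j-1})\|<2^{1-j},\tag{16}$$
*then the $W_j$-orbit of $y_{j-1}$ lies within $(2L+1)2^{-j}$ of $x^*$, and (16) holds with $j+1$ in place of $j$.*

For every $\zeta$, the Newton arc from $y_{j-1}$ is $x(t)=\varphi(s_\zeta(t)g(y_{j-1}))$. It stays within $L2^{1-j}$ of $x^*$.

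There is $\gamma>0$ such that, for large $j$, every eigenvalue of $g'(x^*)$ has distance at least $\gamma/j$ from all rays $R_\theta$ with $\theta\in\Theta_j$. Indeed, a negative eigenvalue makes an angle of at least $1/j$ with these rays. Every other eigenvalue has positive distance from $R_\pi$, which the rays approach. By Cramer's rule for bounded $z$ and the Neumann series for large $z$,
$$\|(zI-g'(x^*))^{-1}\|=O(j^N)\qquad(z\in R_\theta,\ \theta\in\Theta_j).$$
Since $\|g'(x(t))-g'(x^*)\|=O(2^{-j})$, the same bound holds along the arc for large $j$. As $M_j\ge2^j$, the pair $(g,y_{j-1})$ is then $M_j$-admissible for every plan in $Z\times\Theta_j^{\nu_j}$.

Theorem 2 applies in every dimension. It gives the bound on the orbit, so $y_j\in U$ for large $j$, and
$$\|g(y_j)\|<\tfrac14\,2^{1-j}+2^{-j-1}=2^{-j}.$$
This proves the claim.

By nondegeneracy, the points $y_j$ in (15) form a bounded sequence, and a subsequence converges to a zero $x^*$. For this zero, (16) holds for some $j\ge j_0$. By the claim it holds for all later $j$, and the whole sequence $(x_n)$ converges to $x^*$. □

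**Theorem 6.** *There is a sequence $(\alpha_n)$ of nonzero complex numbers, tending to $0$, such that the following hold for all $N,d\ge1$.*

(i) *The iteration (2) converges to a zero of $F$ for all $(F,x_0)$ in an open subset of $\mathcal P_{N,d}\times\mathbb C^N$ whose complement has Lebesgue measure zero. In particular, it is generally convergent.*

(ii) *It converges to a zero whenever $F$ is nondegenerate, $F'(x_0)$ is invertible, and the coefficients of $F$ and the coordinates of $x_0$ are algebraic numbers.*

*Proof.* We show that almost every value of the sequence in Theorem 5 has these properties. Its terms are almost surely nonzero, and (ii) involves only countably many pairs. For (i), it suffices to fix $N$ and $d$.

Call $(F,x_0)$ *good* if $F$ is nondegenerate, $F'(x_0)$ is invertible, and $[F'(x_0)]^{-1}F'(x^*)$ has no negative eigenvalue for any zero $x^*$. We check that almost every pair is good.

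If the resultant of the homogeneous parts of degree $d$ is nonzero, then $\|F(x)\|\to\infty$ as $\|x\|\to\infty$. By Sard's theorem, all zeros are regular for almost every constant term. So almost every $F$ is nondegenerate, and then it has finitely many zeros. For each zero $x^*$ and each $r>0$, the polynomial
$$x_0\mapsto\det(F'(x^*)+rF'(x_0))$$
is nonzero at $x_0=x^*$, so its zero set has real dimension at most $2N-2$. The union of these sets over $r>0$ is semialgebraic of dimension at most $2N-1$, hence null. The set $\{\det F'(x_0)=0\}$ is null as well.

By Fubini's theorem, for almost every sequence $(\alpha_n)$, property (15) holds for almost every good pair. Fix such a sequence and such a pair, and let $x^*$ be the limit of (2). It remains to show that (2) converges for all nearby pairs.

Every $\tilde g$ near $g$ in $\mathcal P_{N,d}$ has a regular zero $\tilde x^*$ near $x^*$. Because the pair is good, the spectrum of $\tilde g'(\tilde x^*)$ keeps a fixed positive distance from a fixed sector about $R_\pi$. Therefore the estimates in the claim are uniform in $\tilde g$. We can use the same $L$ and $j_0$ for all these maps, with neighbourhoods $U$ that contain a fixed open ball $U_0$ about $x^*$.

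For the given pair, choose $j\ge j_0$ with $y_{j-1}\in U_0$ and $\|g(y_{j-1})\|<2^{1-j}$. Both conditions are open in $(F,x_0)$, so the claim gives convergence for all nearby pairs. □

**Remark 2.** *The proof of Theorem 5 uses only that $g$ is an invertible matrix times $F$ and that $\det F'(x_0)\ne0$. It therefore applies also to $x_{n+1}=x_n-\alpha_nF(x_n)$, which involves no derivative. Theorem 6 is consistent with McMullen's theorem, since the iterated map changes with $n$.*

Our last theorem shows that no sequence of moderate size can replace the one in Theorem 6.

**Theorem 7.** *Let $d\ge2$, and let $(\alpha_n)$ be nonzero complex numbers with*
$$\sum_nd^{-n}\log^+(1/|\alpha_n|)<\infty.$$
*Then the sequence (2) tends to infinity on a nonempty open subset of $\mathcal P_{1,d}\times\mathbb C$.*

*Proof.* For $(F,x_0)$ near $(x^d-4,\,0)$, we have $|F'(x_0)|\le1$, and $|F(x)|\ge|x|^d/2$ whenever $|x|\ge3$. Assume also that $F'(x_0)\ne0$. Put
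$$b_n=\tfrac14\min\{1,|\alpha_n|\},\qquad\Sigma=\sum_{n\ge1}d^{-n}\log(1/b_n)\in(0,\infty).$$
If $|x_n|\ge1/b_n$, then
$$|x_{n+1}|\ge2b_n|x_n|^d-|x_n|\ge b_n|x_n|^d.$$
Suppose that $\log|x_1|>2d\Sigma$. By induction,
$$d^{-n}\log|x_n|\ge2\Sigma-\sum_{k=1}^{n-1}d^{-k-1}\log(1/b_k)\ge\Sigma,$$
since this inequality implies $|x_n|\ge1/b_n$. Thus $|x_n|\to\infty$. The condition on $x_1=x_0-\alpha_0F(x_0)/F'(x_0)$ holds for all pairs sufficiently near $(x^d-4,\,0)$ with $F'(x_0)\ne0$. □

**Remark 3.** *Theorem 7 excludes (3) and every other periodic sequence of nonzero parameters. It also shows that a sequence as in Theorem 6 satisfies $|\alpha_n|<\exp(-a^n)$ infinitely often, for every $a>1$. Example 1 shows that Theorems 5 and 6(ii) require nonreal parameters. We do not know whether Theorem 6(i) does.*

## 3 Numerical examples

We revisit the two examples of [6] with unrestricted initial points. The words of Section 2 are too long to tabulate, so the convergence statements below follow from the theorems and are not numerical experiments.

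**Example 1.** Let $F(x)=x^2-4$ on $\mathbb C$ and $x^*=2$. Then $L_1=L_2=1/2$. The radius in [6] is $4/5$, and the radius in Theorem 3 is $4/3$.

For $x_0=3/4$ we have $g'(2)=8/3$. The multiplier at $2$ is $-5/3$, both for the modified Newton method and for one period of (3) with $\alpha=\beta=3/4$. The solution is thus repelling for both, while the method of Theorem 3 converges to it.

For $x_0=1/4$, method (3) with $\alpha=\beta=1/2$ gives the following values.

| $n$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $x_n$ | $0.25$ | $4.1875$ | $-9.3477$ | $-176.105$ |

Each later step at least doubles the modulus. For $x_0=i$, every real choice of parameters keeps the iterates on the imaginary axis, where $|F|\ge4$. By Theorem 6(ii), the sequence of that theorem gives convergence to a root from both $1/4$ and $i$.

**Example 2.** On the space of continuous complex functions on $[0,1/4]$, consider the following version of the Fredholm equation in [6]:
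$$F(x)(s)=x(s)-\cos2\pi s+\frac\pi2\,s\int_0^{1/4}\sin(2\pi t)\,x(t)^2\,dt=0.$$
Let $x_0$ be any function for which $F'(x_0)$ is invertible, and let $X_0$ be the span of $x_0$, $\cos2\pi s$ and $s$. Both $F$ and $F'(x_0)$ map $X_0$ into itself, so (2) is an iteration for a quadratic system on $X_0$.

The solutions of $F(x)=u$ have the form $x(s)=u(s)+\cos2\pi s+cs$. Here $c$ solves a quadratic equation whose leading coefficient is $(\pi-2)/(16\pi^2)$ and whose other coefficients are bounded when $u$ is bounded. Hence $\|F(x)\|\to\infty$ as $\|x\|\to\infty$. For $u=0$ the equation is
$$\frac{\pi-2}{16\pi^2}\,c^2+\frac{33}{32}\,c+\frac1{12}=0,$$
with simple roots $c\approx-0.08085$ and $c\approx-142.57$. At the corresponding zeros, the determinant of $F'$ on $X_0$ equals the derivative of this quadratic, which is nonzero.

Thus $F$ is nondegenerate on $X_0$. With the random parameters of Theorem 5, the iteration (2) converges almost surely to one of the two solutions, however large $\|x_0\|$ is.
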